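# Automata Learning with a Constraint Teacher: a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete teacher refutes a hypothesis with a fact that holds in every acceptable solution. For regular separation, this fact is the status of one word. In the IdMAT framework of Stan, Pommellet and Jacquot, it may also be an implication between two words. We ask which kinds of facts a learner can afford, and answer for every finite set $\Gamma$ of relations over a finite output domain. The answer depends on one number, the largest size $d$ of an UNSAT core made of $\Gamma$-constraints. Suppose that some solution has $n$ states over $k\ge 2$ letters. Unless $\Gamma$ is trivial, the optimal number of queries is

1. $(k-1+o(1))\,n\ln n\,/\ln\frac{d}{d-1}$ if $d$ is finite, and
2. $n^{(k-1+o(1))n}$, as for exhaustive search, if $d$ is infinite.

Polynomially many queries therefore suffice exactly when the constraint satisfaction problem of $\Gamma$ is first-order definable. Both lower bounds hold for randomized learners with membership queries and arbitrary regular hypotheses, and only use counterexamples of length $O(n^2)$.

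## 1 Introduction

Many verification problems ask for *some* finite automaton that meets a specification. In *active automata learning* [2], a learner submits hypotheses to a teacher, who explains why they fail. When several solutions exist, the teacher may be unable to blame a single word. It can then only state a relation between several words that every solution obeys and the hypothesis breaks.

*Example 1.* Consider a system whose configurations are words, with initial set $S_0$, bad set $S_b$ and transition relation $\hookrightarrow$. An *inductive invariant* is a map $H:\Sigma^*\to\{0,1\}$ equal to $1$ on $S_0$ and to $0$ on $S_b$, such that $w_1\hookrightarrow w_2$ implies $H(w_1)\le H(w_2)$.

A *certificate of horizon $\tau$* is a map $H:\Sigma^*\to[0..\tau]$ equal to $0$ on $S_0$ and to $\tau$ on $S_b$, such that $w_1\hookrightarrow w_2$ implies $H(w_2)\le H(w_1)+1$. It proves that $S_b$ cannot be reached in fewer than $\tau$ steps. In both problems, a counterexample is a word or a transition.

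Stan, Pommellet and Jacquot [18] describe a teacher by its *target class* of acceptable languages and by the facts that these languages share. Their IdMAT teacher adds one kind of fact, the *inductive pair*, to the incomplete teacher iMAT [17]. This point of view turns the vocabulary of the teacher into a parameter. It could also contain "these words are not all accepted", "these two words have the same status", or the inequality of a certificate. How does the cost of learning depend on this vocabulary?

*Example 2.* Suppose that the system of Example 1 has an invariant with $n$ states. It then has a certificate with $n$ states for every horizon: output $0$ inside the invariant and $\tau$ outside. We will see that, for fixed $\tau$, a certificate can be learnt with $O(n\log n)$ queries. Learning an invariant may take $n^{\Omega(n)}$ queries.

**Our contributions.** We define a teacher for every finite constraint language and determine its query complexity (Sec. 3). There are only two nontrivial regimes. We obtain the leading constant in the first and the leading constant of the exponent in the second. The optimal learner for the first regime needs neither membership queries nor a bound on the size of a solution (Sec. 4). Both lower bounds follow from one construction, in which a word acts as a program that reads the transition table of the target (Sec. 5). Full proofs are given in the appendices.

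### 1.1 Related Work

Stan et al. [18] bound the number of UNSAT core refinements of their learner $L^{\mathrm{IndA}}$, but not its number of queries. Moeller et al. [17] and Laumen et al. [15] give learners for separation. Implications and Horn clauses serve as counterexamples in ICE [11] and Horn-ICE [8] learning. Each of these works fixes one vocabulary.

Feldman et al. [10] prove the closest lower bounds. They show that inferring propositional CNF invariants takes exponentially many queries, and that implication counterexamples are weaker than labelled examples. We identify the property of implications that causes such a gap for automata, and find all the vocabularies that share it.

For labelled counterexamples, the halving algorithm [16] uses $(k-1+o(1))n\log_2 n$ queries. This matches the VC-dimension of automata, computed by Ishigami and Tani [12], and is the case $d=2$ of our formula. Our replacement for the majority vote is a centerpoint argument, as used by Basu and Oertel [4] in optimization, with $d$ as the Helly number.

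Bei et al. [5] and Ivanyos et al. [13] solve hidden constraint satisfaction problems by trial and error. Their instances are finite, and the difficulty comes from the oracle concealing part of the violated constraint. Our teacher reveals the whole constraint, and we measure cost against the size of an automaton for a solution.

Finiteness of $d$ is known as *finite duality*. Atserias [3] proved it equivalent to first-order definability. Larose, Loten and Tardif [14] proved it decidable, and Lemma 5 below is theirs. The list of Boolean languages with finite duality is also essentially known [1]. We include proofs of Lemma 5 and of the Boolean case for completeness.

Our lower bounds borrow three further ideas: random copies of an instance, decoded by plurality [9]; pairwise independent hashing [6]; and exchanging the roles of words and automata [7].

## 2 Preliminaries

### 2.1 Regular maps

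Fix an alphabet $\Sigma$ with $k\ge2$ letters and a finite set $D$ of outputs. A *machine* $A$ is a complete deterministic automaton whose states carry outputs in $D$. We write $A(w)$ for the output of the state reached by $w$. For $D=\{0,1\}$, machines are DFAs.

A map $\Sigma^*\to D$ is *regular* if a machine computes it. Its *index* is the least number of states of such a machine. A minimal machine with $n$ states has $(n-1)!$ distinct numberings in which the initial state comes first. The number of maps of index $n$ is therefore at most
$$N_n=\frac{|D|^n\,n^{kn}}{(n-1)!},\qquad\text{where}\quad \ln N_n=(k-1)n\ln n+O(n).$$
The sequence $N_n$ is increasing.

### 2.2 Constraint satisfaction

A *constraint language* $\Gamma$ is a finite set of nonempty relations on $D$, with arities between $1$ and some $r$. A *constraint* over a set $V$ of variables is a tuple $(R;v_1,\dots,v_j)$, where $R\in\Gamma$ has arity $j$. An assignment $h:V\to D$ *satisfies* it if $(h(v_1),\dots,h(v_j))\in R$, and *violates* it otherwise. An *instance* is a set of constraints. Its *incidence graph* is the multigraph that joins each constraint to its variables, with one edge per position.

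**Definition 1.** An *UNSAT core*, or critical obstruction, is a finite unsatisfiable instance whose proper subsets are all satisfiable. We write $d(\Gamma)\in\mathbb N\cup\{\infty\}$ for the supremum of the number of constraints in an UNSAT core.

We call $\Gamma$ *trivial* if some constant assignment satisfies every possible constraint.

**Property 1 (Appendix A.1).** If $\Gamma$ is not trivial, then $d(\Gamma)\ge2$.

Constants in $O(\cdot)$ may depend on $\Gamma$, $D$ and $k$.

## 3 The Constraint Teacher Framework

### 3.1 Constraint oracles

A *specification* is an instance $\Phi$ whose variables are the words of $\Sigma^*$. Its *targets* are the maps $\Sigma^*\to D$ that satisfy it.

**Definition 2.** A *$\Gamma$-teacher* for $\Phi$ consists of two functions.

- For a regular map $H$, the validity oracle $\mathtt{VAL}(H)$ returns "yes" if $H$ is a target. Otherwise it returns a constraint of $\Phi$ that $H$ violates.
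- For a word $w$, the membership oracle $\mathtt{MEM}(w)$ returns all the constraints in the connected component of $w$ in the incidence graph of $\Phi$.

The membership oracle is deliberately generous. When targets exist, its answer determines the set of values that they take on $w$, so it subsumes "yes", "no" and "don't know". Our learners never call it. Our lower bounds only use *sparse* specifications: these are finite, and no word occurs twice in them.

Let $Q_\Gamma(n)$ be the least $q$ for which some randomized learner has the following guarantee. For every $\Gamma$-teacher with a target of index at most $n$, it submits a target within $q$ queries with probability at least $1/2$. The teacher is fixed before the run. Computation and hypothesis size are unrestricted. If $\Gamma$ is trivial, then $Q_\Gamma(n)=1$.

**Theorem 1 (Appendix C.5).** Let $\Gamma$ be a nontrivial constraint language and $d=d(\Gamma)$.

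1. If $d<\infty$, then
$$Q_\Gamma(n)=\frac{(k-1)\,n\ln n\pm O(n\ln\ln n)}{\ln\frac{d}{d-1}}.$$
2. If $d=\infty$, then
$$\ln Q_\Gamma(n)=(k-1)\,n\ln n\pm O(n\ln\ln n).$$

The upper bounds are attained by deterministic algorithms that only call $\mathtt{VAL}$ and do not know $n$. The lower bounds hold for sparse specifications whose words have a common length $O(n^2)$.

### 3.2 Instantiating the framework

**Boolean teachers.** Let $D=\{0,1\}$. A *prime implicate* of a relation is a non-tautological clause that the relation implies, and from which no literal can be dropped. A clause is *positive* (resp. *negative*) if all its literals are.

**Proposition 1 (Appendix A.2).** Let $\Gamma$ contain $\{0\}$ and $\{1\}$, and let $p$ be the largest width of a prime implicate of a relation of $\Gamma$. If the prime implicates of width at least two are all negative, or all positive, then $d(\Gamma)=p+1$. Otherwise $d(\Gamma)=\infty$.

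Theorem 1 then gives the following values.

| Facts allowed besides "accepted" and "rejected" | $d$ | Queries |
|---|---|---|
| none (iMAT) | $2$ | $\sim(k-1)n\log_2 n$ |
| "$w_1,\dots,w_p$ are not all accepted" | $p+1$ | $\sim(k-1)n\log_{1+1/p}n$ |
| inductive pairs (IdMAT), with or without wider Horn clauses | $\infty$ | $n^{(k-1+o(1))n}$ |
| "same status", or "opposite status" | $\infty$ | $n^{(k-1+o(1))n}$ |
| "not both accepted" together with "not both rejected" | $\infty$ | $n^{(k-1+o(1))n}$ |

The last row shows that two cheap vocabularies can have an expensive union.

**Regular model checking.** Invariants correspond to $\Gamma=\{\{0\},\{1\},\le\}$. A sparse specification over words of equal length describes a finite, hence regular, length-preserving transition system. The words in its binary constraints have no forced value, so $\mathtt{VAL}$ is an inductive validity oracle in the sense of [18]. For any set of hint words, the answer to $w$ of the model checking membership oracle of [18] can be computed from our $\mathtt{MEM}(w)$. The second lower bound thus applies to every IdMAT learner.

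**Bounded safety.** Certificates of horizon $\tau\ge1$ correspond to the relations $\{0\}$, $\{\tau\}$ and $\{(i,j):j\le i+1\}$ on $[0..\tau]$. An instance is unsatisfiable if a directed path of fewer than $\tau$ binary constraints leads from a variable forced to $0$ to a variable forced to $\tau$. Otherwise, the distance from the former variables, capped at $\tau$, is a solution. A largest UNSAT core is thus a path of $\tau-1$ constraints with its two unary constraints, and $d=\tau+1$. The query complexity is asymptotic to $(k-1)n\log_{1+1/\tau}n$.

## 4 An Optimal Learner for Finite Duality

The halving algorithm submits the majority vote of the remaining candidates. Against a constraint teacher, this may achieve almost nothing. If 51% of the candidates accept $w_1$ and 49% accept $w_2$, the vote violates $w_1\to w_2$, although as few as 2% of the candidates do. We instead obtain the voting rule by solving a finite instance of $\Gamma$.

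**Lemma 1 (Appendix B.1).** Let $2\le d=d(\Gamma)<\infty$. Let $\pi$ be a probability distribution on a finite set $V$ of regular maps. There is a regular map $H$ such that every constraint violated by $H$ is violated by a subset of $V$ of weight at least $1/d$.

Give each regular map of index $j$ the weight $1/(j^2N_j)$. A map *survives* as long as it satisfies all the counterexamples received. In round $i=1,2,\dots$, the learner proceeds as follows.

1. It picks a finite set $V$ of survivors that carries at least a fraction $1-2^{-i}$ of the surviving weight.
2. It applies Lemma 1 to the normalized weights on $V$ and submits the resulting $H$.

**Theorem 2 (Appendix B.2).** If some target has index at most $n$, this learner receives at most $\ln(2e\,n^2N_n)/\ln\frac d{d-1}$ counterexamples.

## 5 Matching Lower Bounds

### 5.1 From patterns to teachers

Let $(A_x)_{x\in X}$ be a finite family of machines, indexed by *secrets*. A word $u$ is *halting* if $A_x(uz)=A_x(u)$ for all $x\in X$ and $z\in\Sigma^*$. We then say that $u$ *computes* the function $x\mapsto A_x(u)$. Let $U$ be a set of halting words of length $\ell$. Constraints over $U$ are called *patterns*.

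**Definition 3.** Let $0<\rho\le1$. A set $K$ of patterns is *$(c,\rho)$-evasive* if, for every $h:U\to D$, there is a probability distribution $\mu_h$ on the patterns of $K$ violated by $h$ such that
$$\Pr_{\kappa\sim\mu_h}[A_x\text{ satisfies }\kappa]\ge\rho$$
for all but at most $c$ secrets $x$. The secrets that fail this inequality are *exceptional* for $h$.

Intuitively, every hypothesis can be refuted by a pattern that says little about the secret. We cannot use the patterns themselves as a specification, since membership queries would expose them. We hide copies of them behind random suffixes instead.

**Lemma 2 (Appendix C.1).** Let $K$ be $(c,\rho)$-evasive, $q\ge1$ and $0<\eta\le1/2$. There is a probability distribution on $\Gamma$-teachers against which every learner succeeds within $q$ queries with probability at most
$$\frac{q\,c\,\rho^{-q}}{|X|}+4\eta.$$
Each specification is sparse, is satisfied by some $A_x$, and has words of a common length $O(\ell+\log(q/\eta))$.

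### 5.2 Words as programs

To match the upper bounds, we need $\ln|X|\sim\ln N_n$. Almost all transitions of $k-1$ letters must therefore store the secret. We use $o(n)$ further states to let the input word run a branching program of bounded width on these data.

**Lemma 3 (Appendix C.2).** Fix $p\ge2$. For all large $n$, there are integers $t,L$ and $n$-state machines $(A_x)_{x\in X}$, where $X=[1..t]^L$ and
$$\ln|X|=(k-1)n\ln n-O(n\ln\ln n),$$
such that the following functions are computed by halting words of a common length $O(n^2)$:

1. $x\mapsto\varphi\big(s_1(x_1)+\dots+s_L(x_L)\big)$, for all $s_1,\dots,s_L:[1..t]\to\mathbb Z_p$ and $\varphi:\mathbb Z_p\to D$;
2. the function equal to $\alpha$ if $x\ge y$ lexicographically and to $\beta$ otherwise, for all $y\in X$ and $\alpha,\beta\in D$.

### 5.3 Bounded UNSAT cores

An UNSAT core of size $d$ has $d$ near-solutions, each of which violates a different constraint and no other. We hash the secret to select one of them. Every hypothesis violates some constraint of the core, whereas a typical secret satisfies that constraint with probability about $1-1/d$.

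**Lemma 4 (Appendix C.3).** Let $2\le d=d(\Gamma)<\infty$ and $0<\varepsilon<1/2$. The family of Lemma 3 with $p=d$ has an $(\varepsilon^{-2},\,1-1/d-\varepsilon)$-evasive set of patterns.

### 5.4 Unbounded UNSAT cores

If $d(\Gamma)=\infty$, we want each secret to have its own near-solution. An arbitrary large core will not do, since short words must compute its near-solutions. The following notion provides instances whose near-solutions are threshold functions.

**Definition 4.** A *link* of length $M\ge1$ is a sequence $f_0,\dots,f_M:D^2\to D$ with two properties.

- The map $f_0$ depends only on its first argument, and $f_M$ only on its second.
- Let $R\in\Gamma$ have arity $l$, let $\bar\alpha,\bar\beta\in R$, let $0\le j<M$, and let $i_1,\dots,i_l\in\{j,j+1\}$. Then $\big(f_{i_1}(\alpha_1,\beta_1),\dots,f_{i_l}(\alpha_l,\beta_l)\big)\in R$.

**Lemma 5 ([14]; Appendix A.3).** If $\Gamma$ has a link, then $d(\Gamma)<\infty$.

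**Lemma 6 (Appendix C.4).** If $d(\Gamma)=\infty$, the family of Lemma 3 with $p=2$ has a $(1,1)$-evasive set of patterns.

## 6 Conclusion and Further Developments

The size of the UNSAT cores of a teacher's vocabulary determines how many queries a learner needs. If it is bounded by $d$, each counterexample is worth $\log_2\frac d{d-1}$ bits about the solution, and in the worst case no more. If it is unbounded, no learner improves on the leading exponent of exhaustive search.

These results concern queries only. The learner of Section 4 builds very large product automata, and we make no claim about efficient learning. Likewise, the hard specifications have short words but many constraints. It remains to classify vocabularies when the learner may also spend polynomially many queries in the size of an automaton describing the specification.

## A UNSAT Cores of Constraint Languages

### A.1 Proof of Property 1

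Take $r|D|$ variables and all the constraints whose variables are pairwise distinct. Every assignment gives the same value $\delta$ to some $r$ variables. As $\Gamma$ is not trivial, some relation omits $(\delta,\dots,\delta)$, so the instance is unsatisfiable. Each of its constraints is satisfiable on its own, because relations are nonempty. It thus contains an UNSAT core of size at least two. ∎

### A.2 Proof of Proposition 1

Every Boolean relation is the conjunction of its prime implicates.

**One sign.** By symmetry, assume that all prime implicates of width at least two are negative. Expand the constraints of an unsatisfiable instance into their prime implicates. Set to $1$ exactly the variables that occur in a positive unit clause. This assignment must violate a negative clause. The constraint that produced this clause, together with at most $p$ constraints forcing its variables to $1$, is unsatisfiable. Hence $d(\Gamma)\le p+1$.

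If $p=1$, equality follows from Property 1. Otherwise, take a relation with a prime implicate of width $p$. Apply it to distinct variables and force the $p$ variables of that implicate to $1$. By primality, these $p+1$ constraints form an UNSAT core.

**Both signs.** Consider a prime implicate of a relation $R$ and two of its literals. Apply $R$ to distinct variables, and add unary constraints that falsify all the other literals of the implicate. This gadget forces at least one of the two literals to hold. By primality, either one can hold while the other fails.

If some prime implicate has literals of both signs, we obtain a gadget that forces $y\to y'$ and allows both $y=y'=0$ and $y=y'=1$. Otherwise, there are a negative and a positive prime implicate of width at least two. Joining their gadgets for $\neg y\lor\neg z$ and $z\lor y'$ gives a gadget with the same properties.

Chain $M$ such gadgets along $y_0,\dots,y_M$, with fresh auxiliary variables, and force $y_0=1$ and $y_M=0$. The result is unsatisfiable, but becomes satisfiable when any one gadget is deleted. Each of its UNSAT cores therefore meets all $M$ gadgets. As $M$ is arbitrary, $d(\Gamma)=\infty$. ∎

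### A.3 Proof of Lemma 5

We use the sparse incomparability lemma of Feder and Vardi [9], in the following form. *For every finite unsatisfiable instance $O$ and every $g$, there is a finite unsatisfiable instance $O'$ whose incidence graph has no cycle of length at most $g$, together with a map from the variables of $O'$ to those of $O$ that sends constraints to constraints.*

Let $f_0,\dots,f_M$ be a link.

**UNSAT cores have bounded radius.** Let $c$ be a constraint of an UNSAT core $O$. Call two variables adjacent if they share a constraint. Let $\lambda(v)$ be the distance from $v$ to the variables of $c$, capped at $M$.

Suppose that $\lambda=M$ on all the variables of some constraint $c'$, so that $c'\ne c$. Take solutions $h$ of $O\setminus\{c'\}$ and $h'$ of $O\setminus\{c\}$, and put
$$h''(v)=f_{\lambda(v)}(h(v),h'(v)).$$

- On the variables of $c$, we have $h''(v)=f_0(h(v),h(v))$. Since $h$ satisfies $c$, so does $h''$.
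- On the variables of $c'$, we have $h''(v)=f_M(h'(v),h'(v))$. Since $h'$ satisfies $c'$, so does $h''$.
- Any other constraint is satisfied by both $h$ and $h'$, and $\lambda$ varies by at most one on its variables. Thus $h''$ satisfies it.

This contradicts the unsatisfiability of $O$. Hence every vertex of the incidence graph is within distance $2M+1$ of $c$.

**UNSAT cores without short cycles are small.** If this graph has no cycle of length at most $4M+3$, it is therefore a tree. Removing a variable $v$ splits $O$ into branches, one per constraint containing $v$, and distinct branches share only $v$. As $O$ is unsatisfiable, each value of $v$ is excluded by some branch. At most $|D|$ branches thus form an unsatisfiable instance, and by minimality there are no others. The tree has degree at most $\max(|D|,r)$ and radius at most $2M+1$. Its size is bounded by some $d_0$ that depends only on $\Gamma$ and $M$.

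**All UNSAT cores are small.** Let $O$ be any UNSAT core, and take $O'$ as above with $g=4M+3$. Then $O'$ contains an UNSAT core of size at most $d_0$. Its image is an unsatisfiable subset of $O$, hence all of $O$. Thus $|O|\le d_0$. ∎

## B Analyzing the Learner

### B.1 Proof of Lemma 1

Take the finite set $D^V$ as the set of variables. Each $A\in V$ defines the assignment $y\mapsto y(A)$. Call a constraint over $D^V$ *light* if the maps $A$ whose assignment violates it have total weight less than $1/d$.

By the union bound, any $d$ or fewer light constraints are satisfied by one of these assignments. The finite set of all light constraints thus contains no UNSAT core, and has a solution $f:D^V\to D$.

Put $y_w=(A(w))_{A\in V}$ and $H(w)=f(y_w)$. A product machine computes $H$. If $H$ violates $(R;w_1,\dots,w_j)$, then $f$ violates $(R;y_{w_1},\dots,y_{w_j})$. The latter constraint is therefore not light, which is the claim. ∎

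### B.2 Proof of Theorem 2

Let $\omega_i$ be the surviving weight at the start of round $i$. Then $\omega_1\le\sum_j j^{-2}<2$. Regular targets always survive, so $\omega_i\ge1/(n^2N_n)$.

Maps of index above $J$ have total weight at most $1/J$. A suitable $V$ can thus be found by enumerating survivors by increasing index. The solution $f$ of Appendix B.1 can be found by exhaustive search, so the learner is computable.

If round $i$ ends with a counterexample, Lemma 1 and $d\ge2$ give
$$\omega_{i+1}\le\omega_i\Big(1-\frac{1-2^{-i}}d\Big)\le\omega_i\Big(1-\frac1d\Big)(1+2^{-i}).$$
As $\prod_{i\ge1}(1+2^{-i})\le e$, after $q$ counterexamples we have $1/(n^2N_n)\le2e(1-1/d)^q$. ∎

## C Analyzing the Hard Teachers

### C.1 Proof of Lemma 2

Set
$$B=\lceil q^2/\eta\rceil,\qquad E=\lceil|D|^r\ln(q/\eta)\rceil,\qquad Z=rBE|K|,$$
and let $\lambda$ be the least integer with $k^\lambda\ge Z^2/\eta$. Since $|K|\le|\Gamma|k^{r\ell}$, we have $\lambda=O(\ell+\log(q/\eta))$. Note that $Z\ge q$.

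**The specification.** A *copy* of a pattern $(R;u_1,\dots,u_j)$ is a constraint $(R;u_1z_1,\dots,u_jz_j)$ with *tags* $z_i\in\Sigma^\lambda$. For each $\beta\in[1..B]$ and $\kappa\in K$, the *batch* $(\beta,\kappa)$ is a list of $E$ copies of $\kappa$. There are at most $Z$ tags in total, and we draw them independently and uniformly.

Independently, draw $x\in X$ uniformly. Let $\Phi$ be the union of the batches $(\beta,\kappa)$ such that $A_x$ satisfies $\kappa$. The words of $U$ are halting, so $A_x$ satisfies $\Phi$. If all tags are distinct, $\Phi$ is sparse. If they are not, we use the teacher of the empty specification instead, and count the run as a success for the learner.

**The validity oracle.** For a regular map $H$ and $u\in U$, let $\hat H(u)$ be a most frequent value of $H(uz)$ over $z\in\Sigma^\lambda$, with ties broken by a fixed order.

Given $x$, make the following draws independently for all $H$, and independently of the tags. Draw $\beta_H\in[1..B]$ uniformly. If $x$ is not exceptional for $\hat H$, also draw $\kappa_H$ from $\mu_{\hat H}$, conditioned on being satisfied by $A_x$.

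Let $\mathtt{VAL}(H)$ be the first copy in batch $(\beta_H,\kappa_H)$ that $H$ violates. This copy belongs to $\Phi$. If $x$ is exceptional or no such copy exists, return any correct answer, chosen by a fixed rule.

**The ideal run.** By conditioning on its coins, we may assume that the learner is deterministic. We may also assume that it never repeats a hypothesis. Define an *ideal run* of at most $q$ queries as follows.

- On a validity query $H$, stop if $x$ is exceptional for $\hat H$. Otherwise *open* batch $(\beta_H,\kappa_H)$ and return its first copy violated by $H$. Stop if there is none.
- On a membership query $w$, return the constraints containing $w$ in the batches opened so far.

Consider four events:

- **(i)** two tags coincide;
- **(ii)** the ideal run makes a membership query on a word that occurs in a batch not yet opened;
- **(iii)** the ideal run stops because a batch has no violated copy;
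- **(iv)** the ideal run stops because $x$ is exceptional.

If none occurs, the real and ideal runs coincide, and every hypothesis is refuted. It remains to bound the four probabilities.

Event **(i)** has probability at most $Z^2k^{-\lambda}\le\eta$.

The ideal run never inspects unopened batches. Their tags therefore remain independent and uniform given the run so far. Hence **(ii)** has probability at most $qZk^{-\lambda}\le\eta$.

For **(iii)**, each new hypothesis has a fresh uniform $\beta_H$. Two of these coincide during the run with probability at most $q^2/B\le\eta$. When $\beta_H$ is new, its batch is unopened. Each copy in it then independently satisfies $H(u_iz_i)=\hat H(u_i)$ for all $i$ with probability at least $|D|^{-r}$. Such a copy is violated by $H$, because $\hat H$ violates $\kappa_H$. Thus **(iii)** has probability at most $\eta+q\,e^{-E/|D|^r}\le2\eta$.

For **(iv)**, fix all the tags and all the $\beta_H$, which are independent of $x$. The $i$-th hypothesis $H_i$ of the ideal run, if reached, is then a function of the previously drawn patterns $\kappa_1,\dots,\kappa_{i-1}$ alone. Given $x$, the run draws this sequence with probability at most
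$$\prod_{j<i}\frac{\mu_{\hat H_j}(\kappa_j)}{\rho},$$
because each draw conditions on an event of probability at least $\rho$. For each sequence, at most $c$ secrets are exceptional for $\hat H_i$. The probability of stopping at $H_i$ for this reason is therefore at most
$$\frac{c\,\rho^{-(i-1)}}{|X|}\sum_{\kappa_1,\dots,\kappa_{i-1}}\ \prod_{j<i}\mu_{\hat H_j}(\kappa_j)\ \le\ \frac{c\,\rho^{-q}}{|X|}.$$
Summing over $i\le q$ and adding the bounds for **(i)**–**(iii)** proves the lemma. ∎

### C.2 Proof of Lemma 3

**The machines.** Fix distinct letters $a,b\in\Sigma$. We use $W=|D|+2p$ *registers*, numbered from $1$ to $W$. There is one *sink* register for each element of $D$, and one *working* register for each element of $\mathbb Z_p\times\{0,1\}$.

A *cell* is a pair $(i,c)\in[1..m]\times(\Sigma\setminus\{a\})$, where $m$ is chosen below. Number the cells from $1$ to $L=(k-1)m$, so that a secret $x$ gives each cell a value in $[1..t]$. The machine $A_x$ has the following states.

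- Each sink register is a state that loops on every letter and outputs its element of $D$.
- Each working register $g$ has states $(g,0),\dots,(g,2W)$ and is identified with $(g,0)$. Letter $b$ increments the second component. Letter $a$ leads from $(g,W+g)$ to $\mathsf{addr}_1$, and from every other $(g,j)$ to $(g,0)$.
- There are states $\mathsf{addr}_1,\dots,\mathsf{addr}_m$. Letter $a$ increments the index. A letter $c\ne a$ leads from $\mathsf{addr}_i$ to $\mathsf{wait}_y$, where $y$ is the value of cell $(i,c)$ in $x$.
- There are states $\mathsf{wait}_1,\dots,\mathsf{wait}_t$. Letter $b$ loops. Letter $a$ decrements the index, and leads from $\mathsf{wait}_1$ to $\mathsf{jump}_0$.
- There are states $\mathsf{jump}_0,\dots,\mathsf{jump}_W$. Letter $b$ increments the index. For $j\ge1$, letter $a$ leads from $\mathsf{jump}_j$ to register $j$.

All remaining transitions, including increments out of range, are loops. The remaining outputs are arbitrary. The initial state is the working register of $(0,0)\in\mathbb Z_p\times\{0,1\}$.

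There are $m+t+O(1)$ states. Take $t=\lfloor n/\ln n\rfloor$ and choose $m$ so that the total is $n$. Then
$$\ln|X|=(k-1)\,m\ln t=(k-1)n\ln n-O(n\ln\ln n).$$

**Instructions.** For a working register $g$, a cell $(i,c)$ and a map $f:[1..t]\to[1..W]$, define the *instruction*
$$b^{W+g}\,a^i\,c\,a\ \cdot\ b^{f(1)}a\ \cdot\ b^{f(2)}a\ \cdots\ b^{f(t)}a.$$
It has length $O(n)$. We claim that it leads from $g$ to register $f(y)$, where $y$ is the value of the cell, and fixes every other register.

First, a block $b^ja$ with $j\le W$ fixes every register. From $g$, the prefix $b^{W+g}a^ic$ leads to $\mathsf{wait}_y$. The next letter $a$ and the first $y-1$ blocks lead to $\mathsf{jump}_0$. Block number $y$ leads to register $f(y)$, which the remaining blocks fix. Every register other than $g$ is fixed by each of $b^{W+g}a$, $a$, $ca$ and the blocks. This proves the claim.

**Sums.** For $i=1,\dots,L$ in turn, write one instruction for each $j\in\mathbb Z_p$. It reads the $i$-th cell from the working register of $(j,(i-1)\bmod2)$. On value $y$, it leads to the working register of $(j+s_i(y),\,i\bmod2)$ if $i<L$, and to the sink of $\varphi(j+s_L(y))$ if $i=L$. The parity bit ensures that exactly one instruction acts for each $i$. The resulting word computes the first function.

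**Comparisons.** For $i=1,\dots,L$ in turn, write one instruction that reads the $i$-th cell from the initial register. It leads to the sink of $\alpha$ if $x_i>y_i$, and to the sink of $\beta$ if $x_i<y_i$. If $x_i=y_i$, it returns to the initial register when $i<L$, and leads to the sink of $\alpha$ when $i=L$. The resulting word computes the second function.

Each of these words has $O(n)$ instructions and leads every $A_x$ to a sink. They are thus halting, and can be padded to a common length $O(n^2)$. ∎

### C.3 Proof of Lemma 4

Let $O=\{c_j:j\in\mathbb Z_d\}$ be an UNSAT core of size $d$. Let $h_j$ be a solution of $O\setminus\{c_j\}$, which necessarily violates $c_j$.

For a tuple $s=(s_1,\dots,s_L)$ of maps $[1..t]\to\mathbb Z_d$, write $s(x)=\sum_is_i(x_i)$. When $s$ is uniform, the values $s(x)$ are uniform and pairwise independent. Indeed, if $x_i\ne x'_i$, then $s_i(x_i)$ and $s_i(x'_i)$ are uniform, and independent of each other and of all the other terms.

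For each $s$ and each variable $v$ of $O$, Lemma 3 gives a word $u(s,v)$ that computes $x\mapsto h_{s(x)}(v)$. Let $U$ be the set of these words. Let $\kappa(s,j)$ be obtained from $c_j$ by replacing each $v$ with $u(s,v)$, and let $K$ be the set of these patterns. Then $A_x$ satisfies $\kappa(s,j)$ if and only if $s(x)\ne j$.

Fix $h:U\to D$. For each $s$, the assignment $v\mapsto h(u(s,v))$ violates some constraint $c_{j(s)}$, so $h$ violates $\kappa(s,j(s))$. Let $\mu_h$ be the law of this pattern for uniform $s$. The exceptional secrets form the set
$$Y=\{x:\Pr_s[s(x)=j(s)]>1/d+\varepsilon\}.$$

Suppose that $Y$ is nonempty. Let $F_j(s)$ be the fraction of the $x\in Y$ with $s(x)=j$. By pairwise independence, $F_j$ has mean $1/d$ and variance at most $1/(d|Y|)$. Therefore
$$\varepsilon<\mathbb E_s\Big[F_{j(s)}(s)-\frac1d\Big]\le\Big(\sum_{j\in\mathbb Z_d}\mathbb E_s\Big[\Big(F_j(s)-\frac1d\Big)^2\Big]\Big)^{1/2}\le|Y|^{-1/2},$$
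and $|Y|<\varepsilon^{-2}$. ∎

### C.4 Proof of Lemma 6

Let $M=|X|$, and list the secrets in lexicographic order as $x^0<\dots<x^{M-1}$. For $i\in[0..M]$ and $\alpha,\beta\in D$, Lemma 3 gives a word $u(i,\alpha,\beta)$ such that
$$A_{x^j}\big(u(i,\alpha,\beta)\big)=\begin{cases}\alpha&\text{if }i\le j,\\ \beta&\text{if }i>j.\end{cases}$$
For $i=0$ and $i=M$, these functions are constant, and they are obtained from comparisons with two equal outputs. We can thus choose $u(0,\alpha,\beta)$ independently of $\beta$, and $u(M,\alpha,\beta)$ independently of $\alpha$. Let $U$ be the set of all these words.

For $0\le j<M$, let $K_j$ consist of the patterns
$$\big(R;\,u(i_1,\alpha_1,\beta_1),\dots,u(i_l,\alpha_l,\beta_l)\big)$$
with $R\in\Gamma$, $\bar\alpha,\bar\beta\in R$ and $i_1,\dots,i_l\in\{j,j+1\}$. Put $K=\bigcup_jK_j$.

On the words of such a pattern, $A_{x^{j'}}$ outputs $\bar\alpha$ if $j'>j$, and $\bar\beta$ if $j'<j$. A pattern of $K_j$ is therefore satisfied by the machines of all secrets except possibly $x^j$.

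If some $h:U\to D$ satisfied all of $K$, the maps $f_i(\alpha,\beta)=h(u(i,\alpha,\beta))$ would form a link. By Lemma 5, this contradicts $d(\Gamma)=\infty$. Every $h$ thus violates some pattern, and we let $\mu_h$ be concentrated on it. ∎

### C.5 Proof of Theorem 1

**Upper bounds.** If $d<\infty$, apply Theorem 2 with $\ln N_n=(k-1)n\ln n+O(n)$. If $d=\infty$, submit all regular maps by increasing index. This takes at most $nN_n$ queries.

**Lower bound for $d<\infty$.** By Property 1, $d\ge2$. Apply Lemma 4 with $\varepsilon=1/n$, so that $c=n^2$ and $\rho=1-1/d-1/n$. Then apply Lemma 2 with $\eta=1/n$ and
$$q=\Big\lfloor\frac{\ln|X|-5\ln n}{\ln(1/\rho)}\Big\rfloor.$$
Since $\ln(1/\rho)=\ln\frac d{d-1}+O(1/n)$, Lemma 3 gives
$$q=\frac{(k-1)n\ln n-O(n\ln\ln n)}{\ln\frac d{d-1}}.$$
Every learner succeeds within $q$ queries with probability at most $qn^{-3}+4/n=o(1)$.

**Lower bound for $d=\infty$.** Apply Lemmas 6 and 2 with $\eta=1/n$ and $q=\lfloor|X|/n\rfloor$. Then $\ln q=(k-1)n\ln n-O(n\ln\ln n)$, and every learner succeeds within $q$ queries with probability at most $5/n$.

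In both cases, averaging gives for each learner a single teacher against which it succeeds with probability $o(1)$. The specification of this teacher is sparse and has a target $A_x$ with $n$ states. Its words have a common length $O(n^2+\log(qn))=O(n^2)$. ∎
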